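# Distributed Filtering for Uncertain Systems Under Unknown Switching Networks: Data Rates from Plant Entropy and Switching Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many bits a sensor must broadcast in distributed filtering of a bounded, uniformly collectively detectable, linear time-varying system with uncertain dynamics and biased observations. Observation matrices are private. The directed network switches in an unknown way and is jointly strongly connected over intervals of length at most $B$. Let $h_p$ be the entropy of the plant and $h_s$ the entropy of a known family containing the switching sequence. If the disturbances have bounded moments of some order above two, fixed-length messages of more than $B(h_p+h_s)$ bits keep all mean square errors bounded, for any known number of sensors. When receivers are not told who sent a message and $Bh_p\ge2$, there are families and sensor placements for which this rate is optimal to within $\log_2(1+h_s/h_p)+3$ bits. With bounded second moments only, variable-length messages of mean rate $Bh_p+\varepsilon$ suffice on all such networks, and $Bh_p$ is necessary if some node makes no observations.

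## 1 Introduction

Monitoring and tracking tasks are often given to networks of small sensors, none of which sees the whole state. Each sensor must form its estimate from its own observations and from short messages that arrive over changing links.

Many stability results for this problem concern Kalman filters fused by covariance intersection. Battistelli and Chisci [2] obtained bounded errors under collective observability, Qian et al. [3] determined the steady state, and Hu et al. [4] treated switching graphs through joint reachability. These filters exchange real numbers. He, Xue, Zhang and Fang allowed uncertain dynamics, observation biases, switching topologies and quantized messages together, and proved that the mean square errors stay bounded [1, Theorem 4.1]. Their quantizer has infinitely many levels, and their theorem does not bound the data rate. For the plant $x_{k+1}=2x_k+\bar\omega_k$ with Gaussian noise, the transmitted grid point tracks a variable of standard deviation of order $2^k$, so its entropy is at least $k-O(1)$.

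Data rates are better understood for time-invariant plants with known sensor models. Nair and Evans [5] found the threshold for one link under moments of order above two, and Kostina et al. [6] found the exact alphabet size. Several sensors connected to a controller are studied in [7], capacity conditions for networks in [8], and a rate-limited distributed observer on a fixed graph in [9]. The result closest in form to ours is that of Saberi, Farokhi and Nair [10]. For a single channel with finite-state additive noise, they obtain a condition in which the entropies of the plant and of the channel noise add.

Unknown switching raises a different difficulty. No symbol is corrupted, but a sender does not know who hears it, and a receiver does not know what the sender has heard. Network codes usually deal with this by revealing the link pattern to the destination [12] or by carrying coding coefficients in each packet [13]. When every transmitted bit is counted, the cost of this missing knowledge has to be determined.

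This paper makes three contributions.

1. For bounded, collectively detectable systems whose disturbances have moments of order above two, we construct a stable filter with fixed-length messages of any size $R>B(h_p+h_s)$ (Theorem 4.1). Private observation matrices and uncertain dynamics add nothing to this rate.
2. We show that the term $h_s$ cannot be removed when sender identities are not supplied for free. On an explicit family of networks with one sensing node, the rate above is optimal up to $\log(1+h_s/h_p)+3$ bits if $Bh_p\ge2$, even among randomized filters (Theorem 4.2).
3. With second moments only, and hence under the hypotheses of [1, Theorem 4.1], we obtain bounded errors at mean rate $Bh_p+\varepsilon$. The constant $Bh_p$ is exact if some node is non-sensing (Theorems 5.1 and 5.2).

Compared with [1], we also replace observability by detectability, allow the transition matrices to be singular at every time, and need no independence or zero-mean conditions. These gains have a cost. Our filters use node labels and some global design constants, their error bounds are large, and they do not supply the online covariance bound of [1].

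Several ingredients are borrowed. The state extension is that of [1], and adaptive zooming comes from [14, 5]. Random relay maps, analyzed through the set of nodes that can tell messages apart, come from [11, 12]. Zero-error list decoding is classical [15].

Section 2 gives the model, and Section 3 the extended system and the filtering structure. Sections 4 and 5 treat fixed-length and variable-length messages. Section 6 contains examples and Section 7 concludes. Auxiliary proofs are in the Appendix.

**Notations.** $\log$ is to base 2 and $\log^+=\max\{\log,0\}$. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\xi\|_\Gamma^2=\xi^\top\Gamma\xi$. For a square matrix $A$ with singular values $\sigma_l(A)$, put $\operatorname{vol}(A)=\prod_l\max\{1,\sigma_l(A)\}$. By Horn's product inequality, $\operatorname{vol}$ is submultiplicative. $\mathsf H$ and $\mathsf I$ denote Shannon entropy and mutual information.

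## 2 Model Description and Preliminaries

### 2.1 Network topology and definitions

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. A *network* is a sequence $(\mathcal G_k)_{k\ge0}$ of digraphs on $\mathcal V$. An edge $j\to i$ of $\mathcal G_k$ means that $i$ hears $j$ at time $k$.

**Definition 2.1.** A network is *$B$-connected* if time can be partitioned into consecutive intervals of length at most $B$, over each of which the union of the graphs is strongly connected. We call these the *connectivity intervals*. The set of all $B$-connected networks is $\mathfrak N_B$.

This is the topology condition of [1] with $B=k^0$, or with $B=2k^0$ if the unions there are read as including their right endpoints.

Any $NB$ consecutive steps contain $N-1$ complete connectivity intervals. So if every node repeatedly broadcasts the largest value it knows, all nodes know the overall maximum after $NB$ steps. We call this *flooding*.

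**Definition 2.2.** Let $\mathfrak N\subseteq\mathfrak N_B$ be nonempty. A *$t$-word* is a segment $(\mathcal G_k,\dots,\mathcal G_{k+t-1})$ of a network in $\mathfrak N$, for any $k$. If there are $n_t$ such words, the *switching entropy* of $\mathfrak N$ is
$$h_s=\lim_{t\to\infty}t^{-1}\log n_t .$$

The limit exists by submultiplicativity. A periodic network has $h_s=0$. Switching within a list $\Omega$ of topologies gives $h_s\le\log|\Omega|$. In all cases $h_s\le N(N-1)$.

### 2.2 Model description and assumptions

As in [1], consider
$$x_{k+1}=\bar A_kx_k+\bar G_kf_k+\bar\omega_k,\qquad y_{k,i}=\bar H_{k,i}x_k+b_{k,i}+v_{k,i}.\tag{1}$$
Here $x_k\in\mathbb R^n$ is the state, $f_k\in\mathbb R^p$ is the uncertain dynamics, $b_{k,i}$ is a bias, and $\bar\omega_k,v_{k,i}$ are noises. Put $u_k=f_{k+1}-f_k$. Every node is to estimate $X_k=(x_k,f_k)$. Node $i$ is *non-sensing* if $\bar H_{k,i}=0$ for all $k$.

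**Assumption 2.1.** The matrices $\bar A_k,\bar G_k,\bar H_{k,i}$ are uniformly bounded.

**Assumption 2.2.** For given $r\ge1$ and $\bar\sigma>0$, each of the vectors $X_0$, $\bar\omega_k$, $u_k$ and $b_{k,i}+v_{k,i}$ satisfies $E\|\cdot\|^{2r}\le\bar\sigma^{2r}$.

We call these vectors the *disturbances*. Their joint law is otherwise arbitrary, so $f_k$ and the biases may depend on the state.

**Definition 2.3.** With $\bar\Phi_{k+t,k}=\bar A_{k+t-1}\cdots\bar A_k$, the *plant entropy* is
$$h_p=\lim_{t\to\infty}\frac1t\sup_k\log\operatorname{vol}(\bar\Phi_{k+t,k}).\tag{2}$$

By subadditivity, the limit exists and equals the infimum over $t$. It is the linear time-varying form of restoration entropy [16]. For constant $\bar A$ it equals $\sum_l\log^+|\lambda_l(\bar A)|$.

### 2.3 Quantized communications

At time $k$, node $i$ forms one message from its observations and observation matrices up to time $k$ and from what it heard before time $k$. It then receives the multiset of its in-neighbors' messages and outputs $\hat X_{k,i}$. Acknowledgments and sender identities are available only if they are encoded in messages.

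Each node knows its own label, the time, $N$, $B$, the family $\mathfrak N$, the sequences $\bar A_k,\bar G_k$ and the constants in the assumptions. It knows neither the actual network nor the observation matrices of other nodes. Local computation is exact. The filters we construct are deterministic. Our lower bounds also allow a shared random seed $\Theta$, independent of the disturbances and the network.

We consider two message formats.

- **Fixed length $R$.** Messages belong to an alphabet of $2^R\ge2$ symbols. $R$ need not be an integer.
- **Variable length.** Messages at time $k$ belong to a prefix-free binary code fixed in advance for that time. The code containing only the empty word represents scheduled silence.

If $\ell_{s,i}$ is the length of the message of node $i$ at time $s$, the *mean rate* is
$$\bar R=\limsup_{t\to\infty}\ \sup\ \frac1t\sum_{s=k}^{k+t-1}E\,\ell_{s,i}.$$
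The supremum is over $k$, $i$, the networks in $\mathfrak N$ and the laws satisfying Assumption 2.2.

**Definition 2.4.** A filter is *stable on $\mathfrak N$* if the same supremum of $E\|\hat X_{k,i}-X_k\|^2$ is finite.

## 3 System Reconstruction and Filtering Structure

### 3.1 System reconstruction

Let $d=n+p$. The extended state satisfies
$$X_{k+1}=A_kX_k+\begin{pmatrix}\bar\omega_k\\u_k\end{pmatrix},\qquad y_{k,i}=H_{k,i}X_k+b_{k,i}+v_{k,i},\tag{3}$$
where $A_k=\begin{pmatrix}\bar A_k&\bar G_k\\0&I_p\end{pmatrix}$ and $H_{k,i}=(\bar H_{k,i}\ \ 0)$. Write $\Phi_{t,k}$ for the transition matrix of (3), and fix $a\ge1$ with $\|A_k\|,\|H_{k,i}\|\le a$.

**Assumption 3.1** (uniform collective detectability; compare [17]). There are an integer $\ell\ge1$ and $\alpha\ge1$ such that, for all $k$ and $\xi$,
$$\|\Phi_{k+\ell,k}\xi\|^2\le\tfrac14\|\xi\|^2+\alpha\sum_{t=k}^{k+\ell-1}\sum_{i\in\mathcal V}\|H_{t,i}\Phi_{t,k}\xi\|^2 .$$

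**Remark 3.1.** The hypotheses of [1, Theorem 4.1] imply ours with $r=1$. We read them with square-integrable initial estimates and, as in the proof of [1, Lemma 4.3], with uniformly positive definite noise bounds $R_{k,i}$. Let node $i$ multiply its observation by $(R_{k,i}+B_{k,i})^{-1/2}$, where $B_{k,i}$ is the bias bound of [1]. Then Assumptions 2.1 and 2.2 hold. Collective observability makes the double sum above at least a constant times $\|\xi\|^2$, which gives Assumption 3.1. If observability holds only after a finite time, start the filter after that time.

The next proposition, proved in Appendix A, shows that the extension adds no entropy.

**Proposition 3.1.** Under Assumption 2.1, $\lim_{t\to\infty} t^{-1}\sup_k\log\operatorname{vol}(\Phi_{k+t,k})\le h_p$.

### 3.2 Filtering structure

Fix a block length $T$ and a weight $\mu>1$. For the block starting at $k=mT$, define
$$\Gamma_m=\sum_{t=0}^{T}\mu^{2t}\Phi_{k+t,k}^\top\Phi_{k+t,k},\qquad O_{m,i}=\operatorname{col}_{0\le t<T}\big(\mu^tH_{k+t,i}\Phi_{k+t,k}\big).$$
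All nodes know $\Gamma_m$, while only node $i$ knows $O_{m,i}$. From the definitions,
$$\Gamma_m\ge I,\qquad \|O_{m,i}\xi\|\le a\|\xi\|_{\Gamma_m},\qquad\|\Phi_{k+T,k}\xi\|\le\mu^{-T}\|\xi\|_{\Gamma_m}.\tag{4}$$

The nodes keep a common estimate $z_m$ of $X_{mT}$, with $z_0=0$ and error $\xi_m=X_{mT}-z_m$. At the end of block $m$, node $i$ forms
$$Y_{m,i}=\operatorname{col}_{0\le t<T}\big(\mu^t(y_{k+t,i}-H_{k+t,i}\Phi_{k+t,k}z_m)\big)=O_{m,i}\xi_m+\nu_{m,i}.\tag{5}$$
The vector $\nu_{m,i}$ is a linear function of the disturbances of block $m$, with coefficients bounded uniformly in $m$. During block $m+1$ the nodes agree on a correction $\hat\xi_m$ and set
$$z_{m+1}=\Phi_{(m+1)T,mT}(z_m+\hat\xi_m).\tag{6}$$
Thus $z_m$ is available by time $(m+1)T$. The output is zero for $k<T$, and
$$\hat X_{k,i}=\Phi_{k,mT}z_m\qquad\text{for }(m+1)T\le k<(m+2)T.\tag{7}$$

The following lemma is also proved in Appendix A.

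**Lemma 3.1.** Let Assumptions 2.1 and 3.1 hold, and let $\mu^{2\ell}\le2$.

1. With $c_1=8\alpha\ell a^{2\ell}$, for all $m,T,\xi$,
$$\|\xi\|_{\Gamma_m}^2\le c_1\Big(\|\xi\|^2+\sum_i\|O_{m,i}\xi\|^2\Big).\tag{8}$$
2. If $h>h_p+d\log\mu$, then $\frac12\log\det\Gamma_m\le hT$ for all large $T$, uniformly in $m$.

Table 1 lists the main results with their conditions.

*Table 1. Results and assumptions.*

| Result | Messages | Conditions |
|---|---|---|
| Theorem 4.1 (stability) | fixed length | Assumptions 2.1, 3.1, and 2.2 with $r>1$ |
| Theorem 4.2 (lower bound) | fixed length | Assumptions 2.1, 2.2; relay family, one sensing node |
| Theorem 5.1 (stability) | variable length | Assumptions 2.1, 3.1, and 2.2 with $r=1$ |
| Theorem 5.2 (lower bound) | variable length | Assumptions 2.1, 2.2; $\mathfrak N_B$, a non-sensing node |

## 4 Distributed filter: fixed-length messages

### 4.1 Filter design

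Put
$$C^*=\max\Big\{\frac RB-h_s,\ \frac R{NB}\Big\}.$$
The first lemma, proved in Appendix B, provides error-free broadcast although the network is unknown.

**Lemma 4.1.** Let $0<C<C^*$. For all large $q$, any designated node can deliver any $q$-bit string to all nodes within $q/C$ steps, using messages of fixed length $R$. The protocol is deterministic and makes no error, for every starting time and every network in $\mathfrak N$.

The second lemma, proved in Appendix C, uses this broadcast to solve the equations (5) approximately. Sending the private matrices at the full precision required could take a number of bits proportional to $T$. The proof sends them once at a precision independent of $T$ and then refines iteratively.

**Lemma 4.2.** Let Assumptions 2.1 and 3.1 hold, $0<C<C^*$ and $h'>h_p$. There are $\mu>1$ with $\mu^{2\ell}\le2$ and $c_0\ge\sqrt{c_1N}$ such that the following holds for all large $T$.

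For each block $m$ and each common scale $\delta>0$, there is a protocol with messages of fixed length $R$ and a predetermined duration of at most $h'T/C$ steps. At its end, either all nodes reject or all accept the same vector $\hat\xi_m$. With $\nu=\max_i\|\nu_{m,i}\|$:

1. if $\|\xi_m\|\le\delta$ and $\nu\le\delta$, they accept;
2. whenever they accept, $\|\xi_m-\hat\xi_m\|_{\Gamma_m}\le c_0(\|\xi_m\|+\delta+\nu)$.

We always take $T$ so large that $c_0\mu^{-T}\le1/8$, and put $\Lambda=a\sqrt{T+1}\,(\mu a)^T$.

> **Algorithm 1.** Fix a floor $\delta_*\ge1$ and a zoom factor $Z\ge1$, and set $\delta_0=\delta_*$. During block $m+1$:
>
> **Correction.** Run the protocol of Lemma 4.2 on the data (5) with scale $\delta_m$.
>
> **Scale update.** On acceptance, set $\delta_{m+1}=\max\{\delta_*,\delta_m/2\}$. On rejection, set $\hat\xi_m=0$ and $\delta_{m+1}=Z\delta_m$.
>
> **Prediction.** Apply (6) and (7).

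### 4.2 Stability

**Theorem 4.1.** Let Assumptions 2.1 and 3.1 hold, and let Assumption 2.2 hold with $r>1$. Let $\mathfrak N\subseteq\mathfrak N_B$ have switching entropy $h_s$. If
$$R>B\min\{h_p+h_s,\ Nh_p\},\tag{9}$$
then Algorithm 1, with suitable parameters, is stable on $\mathfrak N$ with messages of fixed length $R$. All nodes output the same estimate.

**Proof.** Condition (9) says that $h_p<C^*$. Choose $h_p<h'<C<C^*$, so that the correction fits into one block. Choose $Z$ with $Z^{r-1}\ge2(\Lambda+1)^r$.

*1) Error inequalities.* Put
$$e_m=\|\xi_m\|,\qquad \rho_m=\max_i\|Y_{m,i}\|,$$
$$w_m=\max_i\|\nu_{m,i}\|+\|X_{(m+1)T}-\Phi_{(m+1)T,mT}X_{mT}\|.$$
By Assumption 2.2, $Ew_m^{2r}$ is at most a constant times $\bar\sigma^{2r}$. We drop the index $m$ and use primes for $m+1$. From (4)–(6), (8) and Lemma 4.2,
$$\begin{aligned}
&\text{always:}&&\rho\le\Lambda e+w;\\
&\text{on acceptance:}&&e'\le(e+\delta)/8+w;\\
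&\text{on rejection:}&&\max\{e,w\}>\delta,\quad e'\le\Lambda e+w,\quad e'\le(e+\rho)/8+w.
\end{aligned}\tag{10}$$
For the last inequality, (8) gives $\|\xi\|_\Gamma\le c_0(e+\rho+\nu)$.

*2) A Lyapunov function.* In the spirit of [5], define
$$V=\begin{cases}\delta,&e\le\delta,\\ 2Ze^r\delta^{1-r},&e>\delta.\end{cases}$$
Then $V\ge\max\{e,\delta\}$. We claim that on every sample path
$$V'\le\max\{\delta_*,\ V/2,\ 2Z(3w)^r\}.\tag{11}$$

Suppose the nodes accept. If $e'\le\delta'$, then $V'=\delta'\le\max\{\delta_*,V/2\}$. If $e'>\delta'$, then $\delta<2e'$, and (10) gives
$$e'\le e/6+4w/3\le\max\{e/3,\,3w\}.$$
When $e'\le3w$, we have $V'\le2Z(3w)^r$ because $\delta'\ge1$. When $e'\le e/3$, we have $e>\delta$, so $V'\le3^{-r}2^{r-1}V\le V/2$.

Suppose the nodes reject, and put $s=\max\{e,w\}>\delta$. Then $\delta'=Z\delta\le Zs^r\delta^{1-r}$, and
$$2Z(e')^r(\delta')^{1-r}\le2Z(\Lambda+1)^rZ^{1-r}s^r\delta^{1-r}\le Zs^r\delta^{1-r}.$$
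So $V'\le Zs^r\delta^{1-r}$. This bound equals $V/2$ if $s=e$, and is at most $Zw^r$ if $s=w$. This proves (11).

*3) Moments.* By (11),
$$EV_{m+1}^2\le\delta_*^2+\tfrac14EV_m^2+4Z^29^rEw_m^{2r}.$$
Also $V_0\le\max\{\delta_*,2Z\|X_0\|^r\}$. Therefore
$$\sup_mEe_m^2\le\sup_mEV_m^2\le2\delta_*^2+K\bar\sigma^{2r},\tag{12}$$
where $K$ does not depend on $\delta_*$, the network or the law of the disturbances. By (7), $X_k-\hat X_{k,i}$ is $\Phi_{k,mT}\xi_m$ plus a bounded linear function of the disturbances of fewer than $2T$ steps. Stability follows. ∎

### 4.3 Necessity of the switching entropy

The *relay family* $\mathfrak S_{M,B}$ has $N=M+2$ nodes: a source, $M$ relays and a sink. There are no edges at times not divisible by $B$. At each remaining time, called *active*, an arbitrary relay $J$ is selected, and the edges are
$$\text{source}\to J\to\text{sink},\qquad\text{sink}\to\text{every relay}\to\text{source}.$$
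Each active graph is strongly connected. Hence $\mathfrak S_{M,B}\subseteq\mathfrak N_B$, and $h_s=(\log M)/B$.

The next lemma, proved in Appendix D, gives the information that any stable filter must deliver.

**Lemma 4.3.** Let Assumption 2.1 hold, and let a filter be stable on $\mathfrak N$. There is a constant $K_1$ such that, for each $t$, there are a time $k$ and a Gaussian vector $\zeta$ with the following property. Let all disturbances vanish except $\bar\omega_{k-1}=\zeta$ (or $x_0=\zeta$ if $k=0$). For every random network in $\mathfrak N$ independent of $(\zeta,\Theta)$, and every node $i$,
$$\mathsf I(\zeta;\hat X_{k+t,i})\ge h_pt-K_1\quad\text{bits}.$$

**Theorem 4.2.** Let Assumption 2.1 hold, and let the relays and the sink be non-sensing. Suppose that a possibly randomized filter with fixed length $R$, in the communication model of Section 2.3, is stable on $\mathfrak S_{M,B}$ for some $r\ge1$ and $\bar\sigma>0$. Then $R\ge Bh_p$ and
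$$2^R\,(R\ln2+\ln M+1)\ge M\,(2^{Bh_p/2}-1)^2.\tag{13}$$
If $Bh_p\ge2$, then
$$R\ge B(h_p+h_s)-\log(1+h_s/h_p)-3.\tag{14}$$

The proof balances two effects. If the relays send different symbols, the random selection uses up part of the sink's alphabet. If many relays send the same informative symbol, each must have learned it, and the source reaches only one relay at a time.

**Proof.** *1) Setting.* In this proof, entropies are in nats. Take $t\ge B$, and take $k,\zeta$ from Lemma 4.3. Select relay 1 at all active times outside $[k,k+t]$. At the $L\le t/B+1$ active times inside this interval, select independent uniform relays $J_1,\dots,J_L$.

At the $l$th of these times, let $S_{l,j}$ be the symbol of relay $j$, and put $S_l=(S_{l,1},\dots,S_{l,M})$. The sink hears $U_l=S_{l,J_l}$. Its earlier knowledge is $\mathcal F_l=(\Theta,U_1,\dots,U_{l-1})$. Lemma 4.3 and the chain rule give
$$(h_pt-K_1)\ln2\le\sum_{l=1}^L\mathsf I(\zeta;U_l\mid\mathcal F_l).\tag{15}$$
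Each term is at most $R\ln2$, so letting $t\to\infty$ gives $R\ge Bh_p$.

Define
$$p_l(u)=P(U_l=u\mid\mathcal F_l),\qquad\lambda_l=\frac1{Mp_l(U_l)},\qquad\chi_l=\#\{j:S_{l,j}=U_l\}.$$
The selection $J_l$ is independent of $(\zeta,S_l,\mathcal F_l)$. Consequently,
$$\sum_jP(S_{l,j}=u\mid\mathcal F_l)=Mp_l(u),\qquad E\lambda_l\le\frac{2^R}M,\tag{16}$$
$$\mathsf I(\zeta;U_l\mid\mathcal F_l)\le\mathsf I(S_l;U_l\mid\mathcal F_l)=E\ln(\chi_l\lambda_l).\tag{17}$$

*2) What the relays know beyond the sink.* Let $Q_{l,j}$ be the source's symbol if $J_l=j$, and a blank otherwise. Put $P_{l,j}=(Q_{1,j},\dots,Q_{l-1,j})$. The sink's past messages are functions of $\mathcal F_l$, so $S_{l,j}$ is a function of $(\mathcal F_l,P_{l,j})$. Hence
$$\mathsf H(P_{l+1,j}\mid\mathcal F_{l+1})\le\mathsf H(P_{l,j}\mid\mathcal F_l)-\mathsf I(S_{l,j};U_l\mid\mathcal F_l)+\mathsf H(Q_{l,j}).$$
Each $Q_{l,j}$ is non-blank with probability $1/M$, so
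$$\sum_j\mathsf H(Q_{l,j})\le K_0:=R\ln2+\ln M+1 .$$
Sum over $j$ and $l$. Since $P_{1,j}$ is empty and entropies are nonnegative,
$$\frac1L\sum_{l,j}\mathsf I(S_{l,j};U_l\mid\mathcal F_l)\le K_0.\tag{18}$$

*3) The cost of agreement.* Let $S,U$ be finite-valued, and let $\tilde U$ be a copy of $U$ independent of $S$. For any real function $g$, the inequality $\ln z\le z-1$ gives
$$\mathsf I(S;U)\ge Eg(S,U)-E\big(\exp g(S,\tilde U)-1\big).$$
Fix $\kappa>0$. Apply this to $(S_{l,j},U_l)$, conditionally on $\mathcal F_l$, with
$$g(s,u)=\mathbf 1\{s=u\}\ln\Big(1+\frac{\kappa}{Mp_l(u)}\Big)$$
for $u$ in the support of $p_l$. By (16), the subtracted terms sum over $j$ to $\sum_up_l(u)\kappa=\kappa$. Together with (18), this yields
$$\frac1L\sum_lE\big[\chi_l\ln(1+\kappa\lambda_l)\big]\le K_0+\kappa.\tag{19}$$

*4) Conclusion.* Let
$$\psi(y)=\frac y{\ln(1+y)}=\int_0^1(1+y)^s\,ds .$$
This function is increasing and concave, and $1\le\psi(y)\le1+y$. Write
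$$\chi_l\lambda_l=\kappa^{-1}\,\chi_l\ln(1+\kappa\lambda_l)\cdot\psi(\kappa\lambda_l).$$
Take logarithms, and apply Jensen's inequality to each factor, averaging over $l$ and the probability space. By (16) and (19),
$$\frac1L\sum_lE\ln(\chi_l\lambda_l)\le\ln\Big[\Big(1+\frac{K_0}\kappa\Big)\psi\Big(\frac{\kappa2^R}M\Big)\Big].$$
Combining this with (15) and (17), and letting $t\to\infty$, gives
$$2^{Bh_p}\le\Big(1+\frac{K_0}\kappa\Big)\psi\Big(\frac{\kappa2^R}M\Big)\qquad\text{for all }\kappa>0.\tag{20}$$

Use $\psi(y)\le1+y$ and take $\kappa=\sqrt{K_0M2^{-R}}$. Then $2^{Bh_p}\le(1+\sqrt{K_02^R/M})^2$, which is (13).

For (14), we may assume $R\le Bh_p+\log M$. Since $Bh_p\ge2$, this gives $K_0\le2(Bh_p+\log M)\ln2$. Take $\kappa=K_0$ and $y=K_02^R/M$. By (20), $1+y\ge\psi(y)\ge2^{Bh_p-1}$. Hence $\ln(1+y)\ge\frac12Bh_p\ln2$, and
$$y=\psi(y)\ln(1+y)\ge\tfrac14\,2^{Bh_p}Bh_p\ln2 .$$
Therefore
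$$2^R\ge M2^{Bh_p}\frac{Bh_p}{8(Bh_p+\log M)}.$$
This is (14), because $\log M=Bh_s$. ∎

**Remark 4.1.** Moving all sensors to the source preserves Assumption 3.1, so Theorems 4.1 and 4.2 apply to the same systems. For fixed $B$ and $h_p>0$, (13) forces $R\ge\log N-\log\log N-O(1)$. Thus no single alphabet serves all network sizes under arbitrary $B$-connected switching.

**Remark 4.2.** Theorem 4.1 remains true if receivers learn sender identities for free. The proof of Theorem 4.2 does not cover that case, since the sink would then observe the switching signal.

## 5 Distributed filter: variable-length messages

### 5.1 Filter design

Variable lengths allow two changes. The nodes can communicate in bursts of long messages, which makes the cost of $h_s$ negligible. They can also announce the size of a large residual at once, which removes the need for moments above the second.

> **Algorithm 2.** Run Algorithm 1 with a large integer $R$ and the following changes.
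>
> **Scale message.** After the correction protocol, flood the integers $\lceil\log^+(\|Y_{m,i}\|/\delta_m)\rceil$, and call their maximum $g_m$. An integer $g\ge0$ is sent as the Elias gamma code of $g+1$, of length $1+2\lfloor\log(1+g)\rfloor$.
>
> **Scale update.** On rejection, set $\delta_{m+1}=2^{g_m}\delta_m$.
>
> **Silence.** Send nothing at all other times.

The durations are predetermined, so the code used at each time is fixed in advance.

### 5.2 Stability and minimal mean rate

**Theorem 5.1.** Let Assumptions 2.1 and 3.1 hold, and let Assumption 2.2 hold with $r=1$. For every $\varepsilon>0$, Algorithm 2, with suitable parameters, is stable on $\mathfrak N_B$ and has mean rate $\bar R\le Bh_p+\varepsilon$.

**Proof.** *1) Parameters.* Choose $h'>h_p$ with $Bh'<Bh_p+\varepsilon/2$. Choose $R$ so large that $C=R/B-N^2$ satisfies
$$C\ge2h',\qquad Rh'/C\le Bh_p+\varepsilon/2 .$$
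We have $C<C^*$ because $h_s\le N(N-1)$. The correction takes at most $T/2$ steps, which leaves time for the scale message when $T\ge2NB$.

*2) Stability.* Use the function $V$ from the proof of Theorem 4.1, with $r=1$ and $Z=2(\Lambda+1)$. The inequalities (10) still hold, and the proof of (11) on acceptance is unchanged.

On rejection, put $s=\max\{e,w\}>\delta$. Then
$$\max\{\delta,\rho\}\le\delta'\le\max\{\delta,2\rho\}\le Zs .$$
If $e'\le\delta'$, then $V'\le Zs$, which equals $V/2$ or $Zw$.

If $e'>\delta'$, then $\rho<e'$, and the last inequality of (10) gives $e'\le\max\{e/3,3w\}$. When $e'\le e/3$, we have $e>\delta$ and $V'\le V/3$. Otherwise $V'\le6Zw$.

Thus (11) and (12) hold with $r=1$, and the filter is stable.

*3) Rate.* For a given $T$, (12) allows us to choose $\delta_*$ so large that $Ee_m\le2\delta_*$ and $Ew_m\le\delta_*$. By (10) and Jensen's inequality,
$$Eg_m\le1+\log(1+E\rho_m/\delta_*)\le1+\log(2\Lambda+2).$$
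The expected number of bits sent by a node in one block is therefore at most
$$\frac{Rh'T}C+NB\big[1+2\log\big(2+\log(2\Lambda+2)\big)\big].$$
Since $\log\Lambda=O(T)$, the second term is $O(\log T)$. Choose $T$ to make it at most $\varepsilon T/2$, and then choose $\delta_*$. ∎

**Theorem 5.2.** Let Assumption 2.1 hold, and let some node $i$ be non-sensing. Every possibly randomized variable-length filter that is stable on $\mathfrak N_B$, for some $r\ge1$ and $\bar\sigma>0$, has $\bar R\ge Bh_p$.

**Proof.** Fix $j\ne i$. At each time $lB$, include all edges except those entering $i$. Include the edge $j\to i$ at one uniformly chosen time $\tau_l\in[lB,(l+1)B)$, independently for each $l$. There are no other edges. Every realization is $B$-connected.

Within window $l$, node $i$ is heard only at time $lB$, and that message is formed before $i$ hears anything in the window. So the messages of $j$ in window $l$ are independent of $\tau_l$. Let $U_l$ be the one that $i$ hears. The codes are prefix-free, hence
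$$\mathsf H(U_l\mid\tau_l)\le E\,\ell_{\tau_l,j}=\frac1B\sum_{s=lB}^{(l+1)B-1}E\,\ell_{s,j}.$$

Take $k$ and $\zeta$ from Lemma 4.3. Given $\Theta$ and the network, $\hat X_{k+t,i}$ is a function of those $U_l$ whose windows meet $[k,k+t]$. Summing over these windows gives
$$h_pt-K_1\le(\bar R+o(1))\,\frac{t+2B}B .$$
Let $t\to\infty$. ∎

## 6 Numerical Examples

The figures below are evaluations of the theorems, not simulations.

The kinematic model of [1, Section 6.1] has all eigenvalues equal to one, so $h_p=0$. For any bounded sensors satisfying Assumption 3.1 and any $r>1$, Theorem 4.1 gives a stable filter on $\mathfrak N_B$ with one bit per message, for every $N$ and $B$.

Next let $x_{k+1}=4x_k+f_k+\bar\omega_k$, with one node observing $x_k$ and the others non-sensing. The extended system is observable and $h_p=2$. Table 2 gives the resulting rates for $B=1$.

*Table 2. Message sizes for a plant with $h_p=2$.*

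| Family of networks | Format | Sufficient | Insufficient |
|---|---|---|---|
| One periodic sequence, any $N$ | fixed, $r>1$ | 5 symbols | |
| Arbitrary switching among three known strongly connected graphs, any $N$ | fixed, $r>1$ | 13 symbols | |
| Relay family with $M=2^{20}$ | fixed, $r>1$ | 23 bits | 15 bits |
| All of $\mathfrak N_1$, any $N$ | variable, $r=1$ | $\bar R=2+\varepsilon$ | $\bar R<2$ |

## 7 Conclusion

Under the hypotheses of [1, Theorem 4.1], and under weaker ones, bounded mean square error is attainable at any mean rate above $Bh_p$. This value is exact when a non-sensing node is present. With fixed message lengths and moments above the second, any rate above $B(h_p+h_s)$ suffices. When senders are not identified for free, the relay family shows that both entropies are needed.

Three questions remain open here. For fixed lengths on the whole of $\mathfrak N_B$, our lower bound grows logarithmically in $N$ while our upper bound grows linearly. We have no counterpart of Theorem 4.2 when senders are identified for free. Sensor placements in which every node observes unstable modes may also admit lower rates.

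## Appendix A. Proofs of Proposition 3.1 and Lemma 3.1

**Proof of Proposition 3.1.** Conjugation by $\operatorname{diag}(I_n,\eta I_p)$, with $\eta>0$, replaces $\bar G_k$ by $\eta\bar G_k$. It changes $\log\operatorname{vol}$ of every product by a bounded amount, so it leaves the limit unchanged. By subadditivity, the limit is thus at most the $t$th term for the conjugated system, for every $t$ and $\eta$.

Fix $t$ and let $\eta\to0$. The conjugated $t$-step products converge, uniformly in $k$, to $\operatorname{diag}(\bar\Phi_{k+t,k},I_p)$. So the limit is at most $t^{-1}\sup_k\log\operatorname{vol}(\bar\Phi_{k+t,k})$. Now let $t\to\infty$. ∎

**Proof of Lemma 3.1.** Let $k=mT$.

1) Put $\xi(t)=\mu^t\Phi_{k+t,k}\xi$ and $o_t=\sum_i\|H_{k+t,i}\xi(t)\|^2$. Assumption 3.1 and $\mu^{2\ell}\le2$ give
$$\|\xi((j+1)\ell)\|^2\le\tfrac12\|\xi(j\ell)\|^2+2\alpha\sum_{t=j\ell}^{(j+1)\ell-1}o_t .$$
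Summing over $0\le j<\lfloor T/\ell\rfloor$ yields
$$\sum_{j\ell\le T}\|\xi(j\ell)\|^2\le2\|\xi\|^2+4\alpha\sum_{t<T}o_t .$$
Also $\|\xi(t)\|^2\le2a^{2\ell}\|\xi(j\ell)\|^2$ for $j\ell\le t<(j+1)\ell$. This proves (8).

2) Fix an integer $\tau$. Put $J=\lfloor T/\tau\rfloor$ and $D_j=\mu^\tau\Phi_{k+(j+1)\tau,k+j\tau}$. Define $\Pi_J=I$ and $\Pi_j=I+D_j^\top\Pi_{j+1}D_j$ for $j<J$. Then $\Gamma_m\le\tau(\mu a)^{2\tau}\Pi_0$. Since $\Pi_{j+1}\ge I$,
$$\det\Pi_j=\det\Pi_{j+1}\,\det(\Pi_{j+1}^{-1}+D_jD_j^\top)\le2^d\operatorname{vol}(D_j)^2\det\Pi_{j+1}.$$
Hence
$$\tfrac12\log\det\Gamma_m\le T\Big(\frac d{2\tau}+d\log\mu+\frac1\tau\sup_s\log\operatorname{vol}(\Phi_{s+\tau,s})\Big)+O_\tau(1).$$
By Proposition 3.1, the bracket is less than $h$ for large $\tau$. ∎

## Appendix B. Proof of Lemma 4.1

If $C<R/(NB)$, flood the string one symbol at a time.

Otherwise $C<R/B-h_s$. Choose $C'$ and an integer $L$ with
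$$C<C'<R/B-h_s,\qquad(L+1)(C'+h_s)<LR/B,$$
and put $t=\lceil q/C'\rceil$.

*1) Random relay maps.* The *view* of a node before step $\tau$ is the list of multisets it heard in steps $1,\dots,\tau-1$. The view of the designated node also contains the string. The final view is the view before step $t+1$.

For every node, step and possible view, choose the transmitted symbol uniformly and independently. A *scenario* is a pair consisting of a string and a $t$-word. There are $2^qn_t$ scenarios.

*2) Probability of a collision.* Fix $L+1$ scenarios with distinct strings, and a node $i$ other than the designated one. Run the scenarios in turn, revealing random symbols only when they are used. Condition on the first $m$ runs, where $1\le m\le L$, and consider run $m+1$.

Let $D_\tau$ be the set of nodes whose view before step $\tau$ differs from their corresponding views in all earlier runs. Views are cumulative, so $D_\tau$ is nondecreasing. The set $D_1$ consists of the designated node.

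For each other node $v$, record when it enters these sets, if ever. Also record an earlier run $a(v)$ with which its view agrees for the longest time. There are at most $(L(t+2))^N$ possible records.

Fix a record in which $i\notin D_{t+1}$. The sets $D_\tau$ are then nonempty and proper, and they change at most $N-2$ times. The word of run $m+1$ contains at least $t/B-2$ complete connectivity intervals of a network in which it occurs. So in at least $t/B-N$ of these intervals, $D_{\tau+1}=D_\tau$ at every step. Each such interval contains a step $\tau$ with an edge $j\to v$, where $j\in D_\tau$ and $v\notin D_{\tau+1}$.

For the record to occur, $v$ must hear at step $\tau$ the same multiset as in run $a(v)$. If the run has followed the record so far, the view of $j$ is new. Its symbol is then uniform, and independent of everything revealed earlier and of the other symbols of this step. At most one value of this symbol produces the required multiset.

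The record therefore has conditional probability at most $2^{-R(t/B-N)}$. So the conditional probability that $i$ repeats an earlier final view is at most
$$\pi=(L(t+2))^N\,2^{-R(t/B-N)}.$$
The probability that $i$ has the same final view in all $L+1$ runs is at most $\pi^L$.

*3) Short lists.* A union bound over nodes and tuples of scenarios gives
$$N(2^qn_t)^{L+1}\pi^L\le2^{[(L+1)(C'+h_s)-LR/B]t+o(t)}<1$$
for large $q$. Hence there are deterministic maps under which every final view is consistent with at most $L$ strings. Fix such maps. After $t$ steps, each node has a list of at most $L$ strings that contains the true one.

*4) Resolving the lists.* Each node in turn floods, for every pair in its list, a position at which the two strings differ. It pads this to $L^2$ positions. The designated node then floods its bits at all these positions, which eliminates every false candidate. This phase takes $O(\log q)$ steps. The total is $t+O(\log q)\le q/C$ for large $q$. ∎

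## Appendix C. Proof of Lemma 4.2

Choose $\mu>1$ and $h$ with $\mu^{2\ell}\le2$ and $h_p+d\log\mu<h<h'$. We omit the index $m$. All choices made from common data follow a fixed rule.

*1) Normalization.* Write $\Gamma=U\Sigma^2U^\top$, with $U$ orthogonal, $\Sigma=\operatorname{diag}(\sigma_l)$ and $\sigma_1\ge\dots\ge\sigma_d\ge1$. Put $\eta=\Sigma U^\top\xi$, so that $\|\eta\|=\|\xi\|_\Gamma$.

Node $i$ computes the polar decomposition $O_iU\Sigma^{-1}=Q_iF_i$. Here $F_i$ is $d\times d$, $\|Q_i\|\le1$ and $Q_i^\top Q_iF_i=F_i$. By (4), $\|F_i\|\le a$. Also
$$Q_i^\top Y_i=F_i\eta+Q_i^\top\nu_i .$$
Stack these equations as $y=F\eta+\tilde\nu$. Each of the $Nd$ rows of $F$ has norm at most $a$ and is known to one node, together with the matching entry of $y$. Each entry of $\tilde\nu$ is at most $\nu$ in absolute value.

Put $\theta=\sqrt{2c_1}$. By (8), every vector $\eta'$ satisfies $\|\eta'\|^2\le c_1(\|\Sigma^{-1}\eta'\|^2+\|F\eta'\|^2)$. Hence
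$$\|F\eta'\|\ge\|\eta'\|/\theta\qquad\text{if $\eta'$ is supported on }\{l:\sigma_l>\theta\}.\tag{21}$$

*2) Publishing the rows.* The nodes round the entries of $F$ to multiples of $2^{-q}/\sqrt d$ and broadcast the result $\hat F$ by Lemma 4.1. Each row changes by at most $2^{-q}$ in norm. For large $q$, two $q$-bit strings per entry suffice, and $\|F-\hat F\|\le1/(2\theta)$.

Let $\mathcal A$ be a nonempty subset of $\{l:\sigma_l>\theta\}$. By (21), the columns of $\hat F$ indexed by $\mathcal A$ have smallest singular value at least $1/(2\theta)$. By the Cauchy–Binet formula, some set $\mathcal I$ of $|\mathcal A|$ rows satisfies
$$|\det\hat F_{\mathcal I,\mathcal A}|\ge2^{-Nd/2}(2\theta)^{-|\mathcal A|}.$$
Since $\|\hat F_{\mathcal I,\mathcal A}\|\le\sqrt d(a+1)$, it follows that
$$\|\hat F_{\mathcal I,\mathcal A}^{-1}\|\le c_2:=2^{Nd/2}\big(2\theta\sqrt d(a+1)\big)^d .$$

Define
$$c_3=\theta+c_2\sqrt d\,(a\theta+2),\qquad\beta=\frac{2^q}{8ac_3}.$$
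Fix $q$ large enough for Lemma 4.1 and the requirements above, and such that $\beta\ge2$ and $hq/\log\beta<h'$. None of these constants depends on $T$.

*3) Refinement.* Let $J\ge0$ be the least integer with $\sigma_1\le\theta\beta^J$. Start from $\hat\eta=0$. For $j=J,J-1,\dots,1$, put
$$\mathcal A=\{l:\sigma_l>\theta\beta^{j-1}\},\qquad\Delta=\beta^{j-1}\delta,$$
and choose $\mathcal I$ as in step 2.

The owner of each row in $\mathcal I$ rounds the corresponding entry of $(y-F\hat\eta)/\Delta$ to the nearest integer, using its exact row. It clips the integer to $[-2^{q-1},2^{q-1}-1]$ and broadcasts it. With $\mathbf n$ the vector of these integers, all nodes update
$$\hat\eta_{\mathcal A}\leftarrow\hat\eta_{\mathcal A}+\Delta\,\hat F_{\mathcal I,\mathcal A}^{-1}\mathbf n .$$
At the end they set $\hat\xi=U\Sigma^{-1}\hat\eta$.

Suppose $\|\xi\|\le\delta$ and $\nu\le\delta$. We show by induction that $\epsilon=\eta-\hat\eta$ satisfies $\|\epsilon\|\le c_3\beta^j\delta$ when $j$ stages remain. Initially $\|\eta\|\le\theta\beta^J\delta$, as required.

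In stage $j$, the numbers being rounded have absolute value at most $ac_3\beta+1=2^{q-3}+1$, so none is clipped. The sets $\mathcal A$ grow as $j$ decreases, so the coordinates outside $\mathcal A$ have not yet been changed. Thus $\|\epsilon_{\mathcal A^c}\|\le\theta\Delta$.

Each entry of $\Delta\mathbf n-\hat F_{\mathcal I,\mathcal A}\epsilon_{\mathcal A}$ is the sum of four errors. They come from the rounded row, the coordinates outside $\mathcal A$, the noise, and the rounding to an integer. Their total is at most
$$2^{-q}c_3\beta\Delta+a\theta\Delta+\delta+\Delta/2\le(a\theta+2)\Delta .$$
After the update, $\|\epsilon\|\le c_2\sqrt d(a\theta+2)\Delta+\theta\Delta=c_3\Delta$. This completes the induction, and at the end $\|\xi-\hat\xi\|_\Gamma\le c_3\delta$.

*4) Acceptance.* Node $i$ tests whether
$$\|\hat\xi\|\le(c_3+1)\delta\qquad\text{and}\qquad\|Y_i-O_i\hat\xi\|\le(ac_3+1)\delta .$$
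One flooded bit tells all nodes whether any test failed, and they accept if none did. Step 3 and (4) give property 1.

Whenever they accept, we have $\|\xi-\hat\xi\|\le\|\xi\|+(c_3+1)\delta$ and $\|O_i(\xi-\hat\xi)\|\le(ac_3+1)\delta+\nu$. Then (8) gives property 2 with $c_0=2\sqrt{c_1N}(ac_3+1)$.

*5) Duration.* Coordinate $l$ belongs to $\mathcal A$ in at most $1+\log\sigma_l/\log\beta$ stages. By Lemma 3.1, $\sum_l\log\sigma_l\le hT$ for large $T$. Allot $\lfloor q/C\rfloor$ steps to each string. The duration then depends only on $\Gamma$, and for large $T$ it is at most
$$\frac qC\Big(2Nd^2+d+\frac{hT}{\log\beta}\Big)+NB\le\frac{h'T}C .\qquad∎$$

## Appendix D. Proof of Lemma 4.3

Let $D>0$ bound the mean square error. Take $\zeta\sim\mathcal N(0,s^2I_n)$, with $s>0$ small enough for Assumption 2.2. Since the limit (2) is an infimum, there is a $k$ with $\log\operatorname{vol}(\bar\Phi_{k+t,k})\ge h_pt-1$.

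We have $x_{k+t}=\bar\Phi_{k+t,k}\zeta$. In the left singular basis, its coordinates are independent Gaussians with variances $s^2\sigma_l(\bar\Phi_{k+t,k})^2$. Each is estimated with mean square error at most $D$, and this remains true after averaging over the network. Independence and the Gaussian rate-distortion bound [18] give
$$\mathsf I(\zeta;\hat X_{k+t,i})\ge\sum_l\log^+\frac{s\,\sigma_l(\bar\Phi_{k+t,k})}{\sqrt D}\ge h_pt-1-n\log^+\frac{\sqrt D}s .\qquad∎$$
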